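# Resilient decentralized optimization under data injection attack at a rate independent of network size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Known guarantees for *consensus+innovations* algorithms under data injection attack rely on network-wide consensus, so they deteriorate as the network grows. We show that the cost of resilience is set by the attack instead. Let each agent be attacked independently with probability $p<1/2$, and let an adversary pick $b$ further agents in every round. On any random network that is connected on average, signed or clipped innovations bring each agent within $\epsilon$ of the true minimizer, in root mean square, in $O((b+\log\frac1\epsilon)^2\log\frac1\epsilon)$ rounds. The constant depends on the degree, the link reliability and the margin to breakdown. It does not depend on the number of agents, the spectral gap or the dimension. The bound extends to heterogeneous objectives whose common minimizer is locally identifiable, and it is tight among monotone consensus+innovations algorithms. We also find the exact asymptotic error of signed innovations: it is the odometer of a divisible sandpile, which vanishes at all but $2b-1$ agents. On fixed networks, an accelerated algorithm reduces $b^2$ to $b$, which is optimal among all algorithms.**

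***Index Terms*—resilience, decentralized optimization, median consensus, locality, divisible sandpile**

## I. Introduction

In a data injection attack, an adversary corrupts the data of some agents, but all agents follow the protocol. In this model, the number of tolerable attacks does not depend on the topology. Yu, Chen and Kar [1] considered $N$ agents with a common objective. They proved that median consensus with *signed innovations* recovers the minimizer on any network that is connected on average, if fewer than half of the agents are attacked. They proposed heterogeneous objectives as a future direction. Related results cover sensor attacks [2], [3], median tracking [4], [5], and heterogeneous objectives with a common minimizer [6].

The time to recover is less well understood. The analyses in [1]–[4], [6] first show that all agents are close to the network average. This step costs a factor such as $\sqrt N$ divided by the spectral gap. The recent analysis of label poisoning in [7] has a topology-independent limiting error, but its transient also depends on the gap. On a large ring or grid, these bounds are polynomial in $N$ even when a single agent is attacked.

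This paper shows that network-wide consensus is unnecessary. Our contributions are the following.

1. We prove a finite-time bound that is free of the network size and the spectral gap. It allows random links, a moving adversary, a constant fraction of randomly attacked agents, and heterogeneous objectives (Theorem 1).
2. We prove a matching lower bound for monotone consensus+innovations algorithms. Under random attack, their best size-independent error after $t$ rounds is $\exp(-\Theta(t^{1/3}))$ (Theorem 2).
3. We determine the worst-case asymptotic error of the algorithm of [1] at every agent, including the constant (Theorem 3).
4. On fixed networks, we attain the optimal dependence on the number of attacked agents (Theorem 4).

To our knowledge, these are the first size-independent convergence rates under data injection attack on general connected networks. The closest work in spirit is [8], which replaces global by local consensus for decentralized SGD with identically distributed data and no adversary. Recovery time governed by the number of faults is the goal of fault-local mending [9], which concerns discrete states and protocols designed for that purpose.

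We use several known ideas. Geometric steps for sharp functions are analyzed in [10]. Lemma 2 adapts the De Giorgi and Faber–Krahn method for heat kernels (see [11]) to random links. The exponent $1/3$ arises as in random walk trapping [12]. The divisible sandpile was introduced in [13] and is studied on general graphs in [14]. Polynomial acceleration of gossip without a spectral gap appears in [15].

Section II states the problem, and Section III gives the algorithm and results. Sections IV–VII contain the proofs.

**Notations.** At time $t$ the agents $[N]$ communicate over an undirected graph $G_t$ with Laplacian $L_t$, and $\Omega_n^t$ is the set of neighbors of agent $n$. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\mathbf 1$ for the vector of ones. Vector inequalities are entrywise, and $\mathbf 0/\|\mathbf 0\|=\mathbf 0$.

## II. Problem statement

The agents seek $\mathbf w^*\in\mathbb R^d$, where $\|\mathbf w^*\|\le R$.

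**Assumption 1.** *The graphs $G_t$ are i.i.d., with degrees at most $1/(2\beta)$ for some $\beta\in(0,1/2]$. There is a connected graph $G^\circ$ on $[N]$, with Laplacian $L^\circ$, each of whose edges lies in $G_t$ with probability at least $q>0$.*

**Remark 1.** This is connectivity on average in quantitative form. Links in the same round may be dependent. We call the network *fixed* if $G_t=G^\circ$, and then take $q=1$. The matrix $W_t=I-\beta L_t$ is symmetric and stochastic with diagonal at least $1/2$, so $0\preceq W_t\preceq I$.

**Assumption 2.** *The agents attacked at time $t$ form the set $\mathcal A\cup\mathcal B_t$. The set $\mathcal A$ contains each agent with probability $p\in[0,1/2)$, independently across agents and independently of the graphs. The set $\mathcal B_t$ has at most $b$ elements. The sets $\mathcal B_t$ and all injected data may depend on everything, including future graphs.*

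Agent $n$ holds an estimate $\mathbf x_n^t$ and uses a step size $\alpha_t$. From its own data it computes an innovation $\mathbf g_n^t$. We have $\|\mathbf g_n^t\|\le1$ whether or not the agent is attacked. Let $\mathbf z_n^t=\mathbf x_n^t-\mathbf w^*$.

**Assumption 3.** *There are $\eta\ge0$ and 1-Lipschitz functions $s_n\ge0$ with $s_n(\mathbf 0)=0$ such that every agent not attacked at time $t$ satisfies*
$$\langle\mathbf g_n^t,\mathbf z_n^t\rangle\ge s_n(\mathbf z_n^t)-\eta-\alpha_t .$$

**Remark 2.** This covers three standard models.

(a) *Common objective* [1]. The local solvers of unattacked agents supply $\mathbf w_n^t$ with $\|\mathbf w_n^t-\mathbf w^*\|\le\eta/2$. With $\mathbf v=\mathbf x_n^t-\mathbf w_n^t$, take the signed innovation $\mathbf v/\|\mathbf v\|$ or the clipped innovation $\mathbf v/\max\{\|\mathbf v\|,2\alpha_t\}$. Both give $\langle\mathbf g_n^t,\mathbf v\rangle\ge\|\mathbf v\|-\alpha_t/2$, so $s_n(\mathbf z)=\|\mathbf z\|$. The coordinate-wise sign of [1] is the case $d=1$, applied to each coordinate.

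(b) *Heterogeneous objectives* (as in [6], with exact gradients). Each $f_n$ is convex and $M$-smooth, and $\mathbf w^*$ is one of its minimizers. Take $\mathbf g_n^t=\nabla f_n(\mathbf x_n^t)/\|\nabla f_n(\mathbf x_n^t)\|$. The function $F(\mathbf z)=f_n(\mathbf w^*+\mathbf z)-f_n(\mathbf w^*)$ obeys the standard inequalities
$$\langle\nabla F,\mathbf z\rangle\ge F+\|\nabla F\|^2/(2M),\qquad \|\nabla F\|^2\le2MF .$$
By the arithmetic-geometric mean inequality, the first gives the required bound with $s_n=\sqrt{2F/M}$ and $\eta=0$. The second shows that $s_n$ is 1-Lipschitz.

(c) *Scalar sensors* (cf. [3]). Agent $n$ knows $\mathbf a_n$, with $\|\mathbf a_n\|\le1$, and has a reading $y_n^t$ within $\eta/2$ of $\mathbf a_n^\top\mathbf w^*$. Take $\mathbf g_n^t=\mathbf a_n\operatorname{sign}(\mathbf a_n^\top\mathbf x_n^t-y_n^t)$ and $s_n(\mathbf z)=|\mathbf a_n^\top\mathbf z|$. The attack alters only the readings, so attacked agents satisfy $\langle\mathbf g_n^t,\mathbf z_n^t\rangle\ge-s_n(\mathbf z_n^t)$.

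An agent can learn $\mathbf w^*$ quickly only if nearby data determine it. To measure this, define for a probability vector $P$ on $[N]$
$$\chi(P)=\inf_{\mathbf z\ne\mathbf 0}\sum_mP(m)\frac{s_m(\mathbf z)}{\|\mathbf z\|}\in[0,1].$$
The function $\chi$ is concave.

**Assumption 4.** *There are an integer $T_0\ge1$ and $\nu>0$ such that each row $\Pi_n$ of $\Pi=\frac1{T_0}\sum_{j=0}^{T_0-1}W_0\cdots W_{j-1}$ satisfies $\mathbb E\chi(\Pi_n)\ge\nu$. The empty product is $I$.*

**Remark 3.** Assumption 4 concerns only the attack-free problem. In model (a) it always holds with $T_0=\nu=1$.

In model (b), $s_m(\mathbf z)\ge s_m(\mathbf z)^2/\|\mathbf z\|$. Hence $\chi(P)\ge\mu/M$ whenever $\sum_mP(m)f_m$ is $\mu$-strongly convex. For example, suppose that the network is fixed and that the objectives in every $r$-hop ball have a $\mu$-strongly convex sum. Then we may take $T_0=r+1$ and $\nu=\beta^r\mu/((r+1)M)$, for every $N$.

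In general, any $\nu<\chi(\mathbf 1/N)$ is admissible for a large enough $T_0$, which may then depend on the network.

## III. Algorithm and main results

Starting from $\mathbf x_n^0=\mathbf 0$, the agents run
$$\mathbf x_n^{t+1}=\mathbf x_n^t-\beta_t\sum_{m\in\Omega_n^t}(\mathbf x_n^t-\mathbf x_m^t)-\alpha_t\mathbf g_n^t .\tag{1}$$
Let the margin $\gamma>0$ satisfy
$$8\gamma\le\nu-2p-\frac{2b}N,\qquad\text{or, in model (c),}\qquad 8\gamma\le(1-2p)\nu-\frac{2b}N.\tag{2}$$
For a window length $T$, set
$$\beta_t=\beta,\qquad\alpha_t=\frac{\gamma R}{30T}\Big(1-\frac{\gamma^2}{60}\Big)^{\lfloor t/T\rfloor}.\tag{3}$$

**Theorem 1.** *Let Assumptions 1–4 and (2) hold. Fix $\epsilon\in(0,1/2]$ and $\Lambda\ge8\log\frac1{\gamma\epsilon}$, and let $K=\lceil60\gamma^{-2}\log\frac1\epsilon\rceil$. If $p=0$, let $\ell=b+1$. If $p>0$, let $\ell=b+\Lambda/\gamma$ and suppose $N\ge16\Lambda/\gamma^2$. Let $T$ be a multiple of $T_0$ with*
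$$T\ge\frac C{\gamma^3}\Big(\frac{\ell^2}{\beta q}+\frac\Lambda q+T_0\Lambda\Big),\tag{4}$$
*where $C$ is a sufficiently large absolute constant. Then (1), (3) satisfy the following.*

*(i) For every agent $n$, $\ (\mathbb E\|\mathbf x_n^{KT}-\mathbf w^*\|^2)^{1/2}\le2\epsilon R+2\eta/\gamma$.*

*(ii) With probability at least $1-3NKe^{-\Lambda}$, $\ \max_n\|\mathbf x_n^{KT}-\mathbf w^*\|\le\epsilon R+2\eta/\gamma$.*

*(iii) If the network is fixed and $p=0$, then (4) can be replaced by $T\ge C\gamma^{-3}(b+1)^2/\beta$, and for all $k\ge0$,*
$$\max_n\|\mathbf x_n^{kT}-\mathbf w^*\|\le R(1-\gamma^2/60)^k+2\eta/\gamma .$$

**Remark 4.** For constant $\gamma$ and $T_0$, part (i) needs
$$O\Big(\frac{(b+\log\frac1\epsilon)^2}{\beta q}\log\frac1\epsilon\Big)\tag{5}$$
rounds, and part (iii) needs $O((b+1)^2\beta^{-1}\log\frac1\epsilon)$. Adding $\log N$ to $\Lambda$ makes all agents accurate simultaneously, in a time polylogarithmic in $N$. A lower bound on $N$ is unavoidable when $p>0$, since all agents are attacked with probability $p^N$.

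**Remark 5.** The known attack thresholds are retained. In model (a), a margin exists whenever $p+b/N<1/2$. In model (c) with $b=0$, every $p<1/2$ is tolerated, however small $\nu$ is.

In model (b), let $p=0$ and let a fixed set of $\rho N$ agents be attacked. Suppose that the other objectives have a $\mu$-strongly convex average. We may put $s_n=\|\cdot\|$ on the attacked set, so $\chi(\mathbf 1/N)\ge\rho+(1-\rho)\mu/M$. For large $T_0$, a margin then exists if $\rho<1/(1+M/\mu)$, which is the threshold of [6].

The next theorem shows that (5) is tight. For $d=1$, call an algorithm *monotone* if it has the form (1) with $0\le\beta_t\le\beta$ and with $\alpha_tg_n^t$ replaced by $\psi_n^t(x_n^t-w_n^t)$. Here the weights $\beta_t$ and the functions $\psi_n^t$ are chosen in advance, and each $\psi_n^t$ is nondecreasing and $\frac12$-Lipschitz. The clipped innovations of model (a) are monotone for all step sizes.

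**Theorem 2.** *Consider model (a) with $d=1$, $\eta=0$ and $\beta\le1/4$. Let the network be the path $1,2,\dots,N$, with each edge active with probability $q$. Let $j\ge0$ be an integer with $1\le b+j<N$. For every monotone algorithm and every $t$, there are $w^*\in\{-R,R\}$ and an attack obeying Assumption 2 such that, with $p^0=1$,*
$$\mathbb E|x_1^t-w^*|\ge R\,p^j\exp\Big(-\frac{4\beta qt}{(b+j)^2}\Big).$$

**Remark 6.** Take $j=\lfloor\log\frac1\epsilon/(2\log\frac1p)\rfloor$, or $j=0$ if $p=0$. Error $\epsilon R$ then requires
$$t\ge\frac{(b+j)^2}{8\beta q}\log\frac1\epsilon .$$
This matches (5) for each fixed $p>0$, and it matches Theorem 1(iii) for $p=0$. With $b,\beta,q$ and $p>0$ fixed, the best error that monotone algorithms can guarantee at time $t$ on all large networks is $R\exp(-\Theta(t^{1/3}))$.

The steps (3) use an upper bound on the attack. The original algorithm of [1] uses none, and it is local as well. Let $\mathcal B$ be a fixed attacked set with $1\le|\mathcal B|=b<N/2$. Put $\sigma_n=1$ on $\mathcal B$ and $\sigma_n=-1$ elsewhere, and let $\bar L=\mathbb EL_t$. Define $\mathbf u$ as the entrywise least solution of
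$$\mathbf u\ge\mathbf 0,\qquad\bar L\mathbf u\ge\boldsymbol\sigma .\tag{6}$$
This is the *odometer* of a divisible sandpile. Each attacked agent starts with mass 2, and every agent passes any mass above 1 to its neighbors. Then $u_n$ is the total that agent $n$ emits per unit of link weight.

**Theorem 3.** *Under Assumption 1, run (1) with the coordinate-wise innovation $\operatorname{sign}(\mathbf x_n^t-\mathbf w_n^t)$ and with*
$$\alpha_t=\alpha_0(t+1)^{-\tau_1},\qquad\beta_t=\beta_0(t+1)^{-\tau_2},$$
*where $\alpha_0,\beta_0>0$ and $0<\tau_2<\tau_1<1$. Let $\lambda_t=\alpha_t/\beta_t$, and suppose $\mathbf w_n^t-\mathbf w^*=o(\lambda_t)$ a.s. for $n\notin\mathcal B$. Then a.s., for every $n$,*
$$\limsup_{t\to\infty}\lambda_t^{-1}\|\mathbf x_n^t-\mathbf w^*\|_\infty\le u_n .$$
*If the iterates $\mathbf w_m^t$ of all attacked agents converge to points that exceed $\mathbf w^*$ in a given coordinate, then that coordinate of $\lambda_t^{-1}(\mathbf x_n^t-\mathbf w^*)$ converges to $u_n$ a.s.*

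*Moreover, $\mathbf u$ has at most $2b-1$ nonzero entries and $\max_nu_n\le b^2/q$. The last bound is attained on the path of Theorem 2 with $\mathcal B=[b]$.*

**Remark 7.** Thus the exponent $\tau_1-\tau_2$ in [1] is exact. At this order, the attack affects fewer than $b$ unattacked agents, on every network.

**Theorem 4.** *Consider model (a) on a fixed network, with $p=0$, $b\ge1$, $\epsilon\in(0,1/2]$ and $\gamma$ as in (2). There is an algorithm that uses no identifiers, stores and sends $O(d)$ numbers per agent, and achieves*
$$\max_n\|\mathbf x_n-\mathbf w^*\|_\infty\le\max\{\epsilon R,6\eta\}$$
*in $O(b\gamma^{-1}\beta^{-1/2}\log\frac1\epsilon)$ rounds. On the path, no algorithm guarantees error below $R$ in fewer than $b$ rounds.*

## IV. Proof of Theorem 1

We compare each agent with the weighted average of the estimates that reach it during one window. Disagreement among these estimates perturbs the innovations, but it also makes averaging reduce the squared error. The gain pays for the perturbation up to second order in the step, so no consensus estimate is needed.

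Consider one window, relabel its times as $0,\dots,T-1$, and let $\alpha$ be its step size. Fix an agent $n$. Let $P_j$ be row $n$ of $W_{T-1}\cdots W_{T-j}$, so that $P_{T-t}=P_{T-1-t}W_t$.

Put $\hat s_m^t=s_m$ if agent $m$ is not attacked at time $t$. Otherwise put $\hat s_m^t=-\|\cdot\|$, or $\hat s_m^t=-s_m$ in model (c). Call the window *good for $n$* if
$$\frac1T\sum_{t=0}^{T-1}\sum_mP_{T-1-t}(m)\,\hat s_m^t(\mathbf z)\ge\gamma\|\mathbf z\|\tag{7}$$
for all $\mathbf z$ and all choices of the sets $\mathcal B_t$. This event depends only on $\mathcal A$ and on the graphs of the window.

**Lemma 1.** *Let $S=T\alpha$. If the window is good for $n$, and $r\ge0$ satisfies $r^2\ge\sum_mP_T(m)\|\mathbf z_m^0\|^2$, then*
$$\|\mathbf z_n^T\|^2\le r^2-2S(\gamma r-\eta)+30S^2 .$$

*Proof.* Unrolling (1) gives $\mathbf z_n^T=\mathbf y-S\bar{\mathbf g}$, where
$$\mathbf y=\sum_mP_T(m)\mathbf z_m^0,\qquad\bar{\mathbf g}=\frac1T\sum_{t,m}P_{T-1-t}(m)\mathbf g_m^t,\qquad\|\bar{\mathbf g}\|\le1 .$$
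Let $v=(r^2-\|\mathbf y\|^2)^{1/2}$ and $a_t=\sum_mP_{T-t}(m)\|\mathbf z_m^t-\mathbf y\|$. Since $\sum_mP_T(m)\|\mathbf z_m^0-\mathbf y\|^2\le v^2$, we have $a_0\le v$. By (1) and the triangle inequality, $a_{t+1}\le a_t+\alpha$. The diagonal of $W_t$ is at least $1/2$, so $P_{T-1-t}\le2P_{T-t}$. Hence
$$\sum_mP_{T-1-t}(m)\|\mathbf z_m^t-\mathbf y\|\le2(v+t\alpha).\tag{8}$$
Every $\hat s_m^t$ is 1-Lipschitz, so all agents, attacked or not, satisfy
$$\langle\mathbf g_m^t,\mathbf y\rangle\ge\hat s_m^t(\mathbf y)-\eta-\alpha-2\|\mathbf z_m^t-\mathbf y\|.$$
Average this inequality, and use (7), (8) and $\|\mathbf y\|\ge r-v$:
$$\langle\bar{\mathbf g},\mathbf y\rangle\ge\gamma\|\mathbf y\|-\eta-\alpha-4v-2(T-1)\alpha\ge\gamma r-\eta-5v-2S .$$
Therefore
$$\|\mathbf z_n^T\|^2\le r^2-v^2-2S(\gamma r-\eta)+10Sv+5S^2 .$$
The lemma follows from $10Sv-v^2\le25S^2$. □

We next show that the weights $P_j$ spread out at a speed that does not depend on $N$.

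**Lemma 2.** *Let $P_0$ be a probability vector and $P_{j+1}=P_j(I-\beta L^{(j)})$, where the $L^{(j)}$ are independent copies of $L_0$. Let $\theta>0$, and let $J\ge3000/(\beta q\theta^2)$ be an integer. With probability at least $1-e^{-qJ/8}$, and surely on a fixed network,*
$$\max_mP_j(m)\le1/N+\theta\quad\text{for all }j\ge J .$$

*Proof.* The largest entry of $P_j$ never increases, so it suffices to reach the bound by time $J$.

For a level $h\ge1/N$, let $\mathbf f=(P_j-h)_+$ and $\Psi_j(h)=\|\mathbf f\|^2$. By Jensen's inequality and $0\preceq I-\beta L^{(j)}\preceq I$,
$$\Psi_{j+1}(h)\le\|(I-\beta L^{(j)})\mathbf f\|^2\le\Psi_j(h)-\beta\,\mathbf f^\top L^{(j)}\mathbf f .$$
In particular, $\Psi_j(h)$ is nonincreasing in $j$.

Suppose that $\mathbf f$ has at most $k$ nonzero entries. It has a zero entry because $h\ge1/N$. So a path in $G^\circ$ with at most $k$ edges joins its largest entry to a zero entry. The Cauchy–Schwarz inequality along this path gives
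$$\mathbf f^\top L^\circ\mathbf f\ge\max_mf_m^2/k\ge\|\mathbf f\|^2/k^2 .$$
Let $X_j\in[0,1]$ be the fraction of $\mathbf f^\top L^\circ\mathbf f$ contributed by edges that are active in $L^{(j)}$, with $X_j=1$ if $\mathbf f=\mathbf 0$. Then
$$\Psi_{j+1}(h)\le e^{-\beta X_j/k^2}\Psi_j(h).\tag{9}$$
Below we use one level at each step, determined by the past. Hence $X_j$ has conditional mean at least $q$. We call the running sum of the $X_j$ the *clock*.

Say that we are in state $(h,\delta,k)$ if $\Psi_j(h)\le k\delta^2$. If $k<1$, all entries are below $h+\delta$. If $k\ge1$, at most $k$ entries exceed $h+\delta$, now and at each later time. In that case we use the level $h+\delta$ until the clock has advanced by $k^2\log(16)/\beta$. Including the overshoot, the advance is at most $4k^2/\beta$. By (9), we are then in state $(h+\delta,\delta/2,k/4)$. This transition preserves $h+2\delta$.

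If $\max_mP_j(m)\le1/N+\omega$, then $\Psi_j(1/N)\le\omega$, so we are in state $(1/N,\omega/4,16/\omega)$. Repeating the transition until $k<1$ brings the maximum down to $1/N+\omega/2$. Meanwhile the clock advances by at most $\frac{16}{15}\cdot\frac{1024}{\beta\omega^2}$.

Do this for $\omega=1,\frac12,\frac14,\dots$ as long as $\omega>\theta$. The total advance is at most $1500/(\beta\theta^2)\le qJ/2$. After the procedure ends, set $X_j=1$.

The procedure can be unfinished at time $J$ only if $\sum_{j<J}X_j\le qJ/2$. The conditional mean of $e^{-X_j}$ is at most $1-(1-e^{-1})q$. By Markov's inequality, this event has probability at most $e^{qJ/2-(1-e^{-1})qJ}\le e^{-qJ/8}$. On a fixed network every $X_j$ equals 1, and the event is impossible. □

**Lemma 3.** *Under the hypotheses of Theorem 1, each window is good for each given agent with probability at least $1-3e^{-\Lambda}$. In case (iii), it is surely good.*

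*Proof.* Take $\theta=\gamma/(16\ell)$ and $J=\lceil3000/(\beta q\theta^2)+8\Lambda/q\rceil$, omitting $8\Lambda/q$ in case (iii). For large $C$ we have $J\le\gamma T$. Let
$$\bar P=\frac1T\sum_{0\le j<T}P_j,\qquad\tilde P=\frac1T\sum_{J\le j<T}P_j .$$
We use three events, each of which costs probability at most $e^{-\Lambda}$.

First, split the indices $j$ into consecutive blocks of length $T_0$. The average of $P_j$ over block $i$ is $P_{iT_0}\Pi^{(i)}$, where $\Pi^{(i)}$ is a copy of $\Pi$ independent of the preceding matrices. By concavity, $\chi(P_{iT_0}\Pi^{(i)})\in[0,1]$ has conditional mean at least $\nu$, and $\chi(\bar P)$ is at least the average of these variables. The Azuma–Hoeffding inequality gives
$$\chi(\bar P)\ge\nu-\gamma\tag{10}$$
except with probability $e^{-2\gamma^2T/T_0}\le e^{-\Lambda}$. On a fixed network, (10) holds surely.

Second, Lemma 2 gives $P_j(m)\le1/N+\theta$ for all $m$ and $J\le j<T$.

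Third, suppose $p>0$, and condition on graphs for which the second event holds. Then $\|\tilde P\|^2\le1/N+\theta\le\gamma^2/(8\Lambda)$. Hoeffding's inequality gives $\sum_{m\in\mathcal A}\tilde P(m)\le p+\gamma$ except with probability $e^{-\Lambda}$. For $p=0$ this bound is trivial.

On these events, for any sets $\mathcal B_t$, the attacked terms in (7) have total weight at most
$$J/T+(p+\gamma)+b(1/N+\theta)\le p+b/N+3\gamma .$$
Since $s_m(\mathbf z)-\hat s_m^t(\mathbf z)\le2\|\mathbf z\|$, the left side of (7) is at least $(\nu-2p-2b/N-7\gamma)\|\mathbf z\|\ge\gamma\|\mathbf z\|$.

For the second condition in (2), replace the third event by $Y\le\gamma$, where
$$Y=\sup_{\|\mathbf z\|\le1}\sum_m\tilde P(m)(1_{m\in\mathcal A}-p)\,|\mathbf a_m^\top\mathbf z| .$$
Let $\varepsilon_m$ be independent uniform signs. Symmetrization and the contraction principle [16, Ch. 11] give
$$\mathbb EY\le2\,\mathbb E\Big\|\sum_m\varepsilon_m\tilde P(m)\mathbf a_m\Big\|\le2\|\tilde P\| .$$
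Changing the membership of $m$ changes $Y$ by at most $\tilde P(m)$. By the bounded differences inequality, $Y\le(2+\sqrt{\Lambda/2})\|\tilde P\|\le\gamma$ except with probability $e^{-\Lambda}$.

The terms with $m\in\mathcal A$ and $j\ge J$ then lose at most $2p\sum_m\bar P(m)s_m(\mathbf z)+2\gamma\|\mathbf z\|$. The other attacked terms have weight at most $b/N+2\gamma$. So the left side of (7) is at least $((1-2p)\nu-2b/N-7\gamma)\|\mathbf z\|\ge\gamma\|\mathbf z\|$. □

In a large network, a window is typically bad for some agents. We therefore follow the excess error that they create.

*Proof of Theorem 1.* Let $\rho_k=R(1-\gamma^2/60)^k$ and $R_k=\rho_k+2\eta/\gamma$. The steps in window $k$ sum to $S_k=\gamma\rho_k/30$. Thus
$$\gamma R_k=2\eta+30S_k,\qquad R_{k+1}=R_k-\gamma S_k/2 .\tag{11}$$
Define $\xi_n^k=(\|\mathbf z_n^{kT}\|^2-R_k^2)_+$, so that $\boldsymbol\xi^0=\mathbf 0$. Let $\Phi_k=W_{(k+1)T-1}\cdots W_{kT}$.

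If window $k$ is good for $n$, apply Lemma 1 with $r^2=R_k^2+(\Phi_k\boldsymbol\xi^k)_n$. Since $r\ge R_k$, (11) gives
$$\|\mathbf z_n^{(k+1)T}\|^2\le r^2-\gamma S_kR_k\le R_{k+1}^2+(\Phi_k\boldsymbol\xi^k)_n .$$
In all cases, $\|\mathbf z_n^t\|\le R+\sum_kS_k\le3R/\gamma$. Let $\mathbf e^k$ be the indicator vector of the agents for which window $k$ is not good. Then $\boldsymbol\xi^{k+1}\le\Phi_k\boldsymbol\xi^k+9R^2\gamma^{-2}\mathbf e^k$, and so
$$\boldsymbol\xi^K\le9R^2\gamma^{-2}\sum_{k<K}\Phi_{K-1}\cdots\Phi_{k+1}\mathbf e^k .\tag{12}$$
The matrix $\Phi_{K-1}\cdots\Phi_{k+1}$ is stochastic and independent of $\mathbf e^k$. By Lemma 3,
$$\mathbb E\xi_n^K\le27K\gamma^{-2}e^{-\Lambda}R^2\le\epsilon^2R^2,$$
where we used $K\le61/(\gamma^2\epsilon)$, $e^{-\Lambda}\le(\gamma\epsilon)^8$ and $\gamma\le1/8$. As $\rho_K\le\epsilon R$, part (i) follows.

By a union bound, $\mathbf e^0,\dots,\mathbf e^{K-1}$ all vanish with probability at least $1-3NKe^{-\Lambda}$. Then (12) gives part (ii). In case (iii), every $\mathbf e^k$ vanishes, so every $\boldsymbol\xi^k$ does. □

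## V. Proof of Theorem 2

Couple two runs with the same graphs and the same set $\mathcal A$, and take $\mathcal B_t=[b]$. In the first run, $w^*=R$ and all agents have $w_n^t=R$. In the second, $w^*=-R$, and the attacked agents are given $w_n^t=R$. Denote the estimates by $\mathbf x^t$ and $\tilde{\mathbf x}^t$. Let $\mathbf D^t=\mathbf x^t-\tilde{\mathbf x}^t$ and $W_t=I-\beta_tL_t$.

By the conditions on $\psi_n^t$, there are $c_n^t\in[0,1/2]$ such that
$$D_n^{t+1}=(W_t\mathbf D^t)_n-c_n^t(D_n^t-\Delta_n),$$
where $\Delta_n=0$ for attacked agents and $\Delta_n=2R$ for the others. The right side is a convex combination of $\Delta_n$ and the entries of $\mathbf D^t$. Hence $0\le D_n^t\le2R$. The vector $\mathbf Z^t=2R\mathbf 1-\mathbf D^t$ is therefore nonnegative, and $Z_n^{t+1}\ge(W_t\mathbf Z^t)_n$ at attacked agents.

Let $k=b+j$. Condition on the event $\{b+1,\dots,k\}\subseteq\mathcal A$, which has probability $p^j$. (If $p^j=0$, there is nothing to prove.) With $\vartheta=\pi/(2k+1)$, put
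$$\phi_n=\frac{\cos((n-\frac12)\vartheta)}{\cos(\vartheta/2)}\ \text{ for }n\le k,\qquad\phi_n=0\ \text{ for }n>k .$$
Then $0\le\phi_n\le\phi_1=1$. For $n\le k$,
$$(L^\circ\boldsymbol\phi)_n=(2-2\cos\vartheta)\phi_n\le2.5\,\phi_n/k^2 .$$
The matrix $W_t$ is independent of $\mathbf Z^t$ and has mean $I-\beta_tqL^\circ$. By induction, the conditional mean of $\mathbf Z^t$ is at least
$$2R(1-2.5\beta q/k^2)^t\boldsymbol\phi\ge2Re^{-4\beta qt/k^2}\boldsymbol\phi ,$$
since $1-x\ge e^{-1.6x}$ on $[0,5/8]$. Finally, $Z_1^t\le|x_1^t-R|+|\tilde x_1^t+R|$. So one of the two runs has the stated error. □

## VI. Proof of Theorem 3

The coordinates evolve separately, so take $d=1$ and, after a translation, $w^*=0$. Write $W_t=I-\beta_tL_t$. For large $t$, this matrix is stochastic with diagonal at least $1/2$. Unspecified constants in this section may depend on the network.

**Lemma 4.** *System (6) has a least solution $\mathbf u$. Its support $U$ contains $\mathcal B$, and $(\bar L\mathbf u)_n=\sigma_n$ on $U$. Also $|U|\le2b-1$ and $\max_nu_n\le b^2/q$. The last bound is attained on the path with $\mathcal B=[b]$.*

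*Proof.* The range of $\bar L$ is $\mathbf 1^\perp$, and $\bar L\mathbf 1=\mathbf 0$. So there is $\mathbf f_+\ge\mathbf 1$ with
$$\bar L\mathbf f_+=\boldsymbol\sigma+(1-2b/N)\mathbf 1 .\tag{13}$$
Thus (6) is feasible. The off-diagonal entries of $\bar L$ are nonpositive, so the entrywise minimum of two solutions is a solution. A solution with the smallest sum is therefore the least one.

By minimality, $\min_nu_n=0$ and $(\bar L\mathbf u)_n=\sigma_n$ whenever $u_n>0$. If $u_n=0$, then $(\bar L\mathbf u)_n\le0$, so $n\notin\mathcal B$.

Sort the entries as $u_{(1)}\ge\dots\ge u_{(N)}$. For $1\le k\le|U|$, let $V$ index the $k$ largest. Some edge of $G^\circ$ leaves $V$, so
$$q(u_{(k)}-u_{(k+1)})\le\sum_{n\in V}(\bar L\mathbf u)_n=\sum_{n\in V}\sigma_n\le\min\{k,2b-k\}.$$
The left side is positive for $k=|U|$, which gives $|U|\le2b-1$. Summing over $k$ gives $qu_{(1)}\le b^2$.

On the path with $\mathcal B=[b]$, summing (6) over $[k]$ gives $q(u_k-u_{k+1})\ge\min\{k,2b-k\}$. Hence $qu_1\ge b^2$. □

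**Lemma 5.** *For each $\mathbf f\in\mathbb R^N$, there is a process $\mathbf v^t$ such that, a.s.,*
$$\mathbf v^{t+1}=W_t\mathbf v^t+\alpha_t\bar L\mathbf f+o(\alpha_t),\qquad\mathbf v^t/\lambda_t\to\mathbf f .$$

*Proof.* Let $\boldsymbol\zeta^0=\mathbf 0$ and $\boldsymbol\zeta^{t+1}=W_t\boldsymbol\zeta^t+\alpha_t(\bar L-L_t)\mathbf f$. Put $\mathbf v^t=\lambda_t\mathbf f+\boldsymbol\zeta^t$. The recursion holds with remainder $(\lambda_{t+1}-\lambda_t)\mathbf f=O(\lambda_t/t)=o(\alpha_t)$. It remains to show that $\boldsymbol\zeta^t=o(\lambda_t)$.

The increment $\boldsymbol\Delta=\boldsymbol\zeta^{t+1}-\boldsymbol\zeta^t$ has norm $O(\beta_t(\|\boldsymbol\zeta^t\|+\lambda_t))$. Since $\boldsymbol\zeta^t\perp\mathbf 1$, the conditional mean of $\langle\boldsymbol\zeta^t,\boldsymbol\Delta\rangle$ is at most $-c\beta_t\|\boldsymbol\zeta^t\|^2$, where $c>0$ is the spectral gap of $\bar L$.

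Fix an integer $k>1/\tau_2$, and let $m_t=\mathbb E\|\boldsymbol\zeta^t\|^{2k}$. Taylor's formula gives
$$\|\boldsymbol\zeta+\boldsymbol\Delta\|^{2k}\le\|\boldsymbol\zeta\|^{2k}+2k\|\boldsymbol\zeta\|^{2k-2}\langle\boldsymbol\zeta,\boldsymbol\Delta\rangle+O\big(\|\boldsymbol\zeta\|^{2k-2}\|\boldsymbol\Delta\|^2+\|\boldsymbol\Delta\|^{2k}\big).$$
Take expectations, and apply Young's inequality to $(\beta_t\lambda_t^2)\|\boldsymbol\zeta^t\|^{2k-2}$. For large $t$,
$$m_{t+1}\le(1-c\beta_t)m_t+O\big(\beta_t(\beta_t\lambda_t^2)^k\big).$$
Consecutive terms of $(\beta_t\lambda_t^2)^k$ have ratio $1-O(1/t)=1-o(\beta_t)$. Induction then yields $m_t=O((\beta_t\lambda_t^2)^k)$. Therefore $\sum_t\mathbb E\|\boldsymbol\zeta^t/\lambda_t\|^{2k}<\infty$, and $\boldsymbol\zeta^t/\lambda_t\to\mathbf 0$ a.s. □

**Lemma 6.** *Let $\mathbf D^{t+1}=W_t\mathbf D^t+\alpha_t\mathbf e^t$ with $\mathbf e^t$ bounded, and let $c>0$. Suppose that for all large $t$, each $n$ satisfies $e_n^t\le-c$ or $D_n^t\le-c\lambda_t$. Then $\mathbf D^t\le\mathbf 0$ for all large $t$.*

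*Proof.* Let $M_t=\max_n(D_n^t)_+$. In the first case, $D_n^{t+1}\le M_t-c\alpha_t$. In the second, $D_n^{t+1}\le M_t-c\lambda_t/2+O(\alpha_t)$, which is at most $M_t-c\alpha_t$ for large $t$. Hence $M_{t+1}\le(M_t-c\alpha_t)_+$. The claim follows from $\sum_t\alpha_t=\infty$. □

*Proof of Theorem 3.* For the upper bound, fix a small $\epsilon>0$ and take $\mathbf f=(1-\epsilon)\mathbf u+\epsilon\mathbf f_+$ in Lemma 5. Then $\mathbf f\ge\epsilon\mathbf 1$ and, by (13), $\bar L\mathbf f\ge\boldsymbol\sigma+\epsilon(1-2b/N)\mathbf 1$. The sequence $\mathbf D^t=\mathbf x^t-\mathbf v^t$ has $\mathbf e^t=-\mathbf g^t-\bar L\mathbf f+o(1)$. There are two cases.

- If $n\in\mathcal B$ or $x_n^t>w_n^t$, then $-g_n^t\le\sigma_n$. So $e_n^t\le-\epsilon(1-2b/N)+o(1)$.
- Otherwise $x_n^t\le w_n^t=o(\lambda_t)$. So $D_n^t\le(-\epsilon+o(1))\lambda_t$.

Lemma 6 gives $\limsup_tx_n^t/\lambda_t\le f_n$. Let $\epsilon\to0$ along a sequence, and repeat the argument for $-\mathbf x^t$. This proves the upper bound.

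Now suppose that all attacked iterates have positive limits. Since $\mathbf x^t\to\mathbf 0$, eventually $g_n^t=-1$ on $\mathcal B$. As $U\ne[N]$, there is $\mathbf f_-\ge\mathbf 1$ with $(\bar L\mathbf f_-)_n=1$ on $U$. Take $\mathbf f=\mathbf u-\epsilon\mathbf f_-$ in Lemma 5. The sequence $\mathbf D^t=\mathbf v^t-\mathbf x^t$ has $\mathbf e^t=\bar L\mathbf f+\mathbf g^t+o(1)$. There are three cases.

- If $n\in U$, then $(\bar L\mathbf f)_n=\sigma_n-\epsilon$ and $g_n^t\le-\sigma_n$. So $e_n^t\le-\epsilon+o(1)$.
- If $n\notin U$ and $x_n^t<w_n^t$, then $(\bar L\mathbf u)_n\le0$ and $g_n^t=-1$. So $e_n^t\le-1+O(\epsilon)+o(1)$.
- Otherwise $f_n\le-\epsilon$ and $x_n^t\ge w_n^t=o(\lambda_t)$. So $D_n^t\le(-\epsilon+o(1))\lambda_t$.

Lemma 6 gives $\liminf_tx_n^t/\lambda_t\ge f_n$, and we again let $\epsilon\to0$. The remaining claims are in Lemma 4. □

## VII. Proof of Theorem 4

We first build a fast voting step. Let $W=I-\beta L^\circ$, and let $C_k$ be the Chebyshev polynomial of degree $k$. The Fejér polynomial
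$$Q(x)=\frac{1-C_k(x)}{k^2(1-x)}=\frac1{k^2}\Big(k+2\sum_{j=1}^{k-1}(k-j)C_j(x)\Big)$$
has $Q(1)=1$. By the three-term recurrence, the agents can apply $Q(W)$ to a vector in $k-1$ rounds, storing $O(1)$ numbers each.

For $x\in[0,1)$ and $y=k^2(1-x)$,
$$0\le Q(x)\le\min\Big\{1,\frac2y\Big\}\le\frac3{1+y}\le\frac{3(1-e^{-y})}y\le\frac3{k^2}\sum_{j=0}^{k^2-1}x^j .$$
With $E=\mathbf 1\mathbf 1^\top/N$, it follows that
$$0\preceq Q(W)-E\preceq\frac3{k^2}\sum_{j=0}^{k^2-1}(W^j-E).$$
Lemma 2 gives $(W^j-E)_{nn}\le\sqrt{3000/(\beta j)}$ for $j\ge1$. So the diagonal entries of $Q(W)-E$ are $O(1/(k\sqrt\beta))$. The matrix is positive semidefinite, so the same holds for all its entries. For a suitable $k=O(b/(\gamma\sqrt\beta))$,
$$2b\max_{n,m}|Q(W)_{nm}|\le2b/N+2\gamma<1 .$$
Consequently, if $\mathbf g\in[-1,1]^N$ equals $s\in\{-1,1\}$ outside a set of $b$ agents, then every entry of $Q(W)\mathbf g$ has sign $s$.

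For each coordinate, every agent runs three bisections. They start from the intervals $[-3R,3R]+2Ri$ with $i\in\{-1,0,1\}$, all of which contain $w^*$. This is the classical device of shifting dyadic grids by one third. In one step, agent $n$ sets $g_n$ to the sign of $w_n^t$ minus its current midpoint. It keeps the upper half of its interval if $(Q(W)\mathbf g)_n>0$, and the lower half otherwise. After $K=\lceil\log_2(6/\epsilon)\rceil$ steps, it outputs the median of its three midpoints.

Let $l_j=6R2^{-j}$. If $l_0\le3\eta$, the error bound is trivial. Otherwise, take the largest $j\le K$ with $l_j>3\eta$. Then $l_j\le\max\{\epsilon R,6\eta\}$.

The midpoints tested in the first $j$ steps of bisection $i$ lie in the grid $-3R+2Ri+l_j\mathbb Z$. No power of two is divisible by three, so these grids are at mutual distance at least $l_j/3>\eta$. Hence $w^*$ is within $\eta/2$ of at most one of them.

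Consider the other two bisections. By induction over the first $j$ steps, all agents hold the same interval, all unattacked agents vote correctly, and every agent keeps the half that contains $w^*$. Later intervals are nested in this one. So two of the three midpoints, and therefore their median, lie within $l_j$ of $w^*$. The number of rounds is at most $kK$.

For the lower bound, use the two runs of Section V on the fixed path. Their data agree at agents $1,\dots,b$. Agent 1 therefore has the same view in both runs for $b-1$ rounds, while the two minimizers differ by $2R$. □

## VIII. Conclusion

Under data injection attack, the recovery time of consensus+innovations is governed by the size of the attack and by local identifiability. The size and spectral gap of the network play no further role. The resulting rate is tight for monotone algorithms, the asymptotic error of signed innovations is exactly a sandpile odometer, and acceleration on fixed networks gives the optimal dependence on $b$.

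Several questions remain. The heterogeneous results require a common minimizer, and the powers of $\gamma$ are not optimized. We also do not know whether a time linear in $b$ is possible on random networks with $O(d)$ memory and no identifiers.
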